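\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\def\np{\ensuremath{\mathrm{NP}}}
\def\conp{\ensuremath{\mathrm{coNP}}}
\def\Dp{\ensuremath{\mathrm{D}^p}}
\def\Del{\ensuremath{\Delta^p_2}}
\def\The{\ensuremath{\Theta^p_2}}
\def\op{\mathrm{op}}
\def\lex{\mathrm{lex}}
\def\rad{\mathrm{rad}}
\def\rev{\mathrm{rev}}
\def\nat{\mathrm{nat}}
\def\res{\mathrm{res}}
\def\sev{\mathrm{sev}}
\def\msev{\mathrm{msev}}
\def\psev{\mathrm{psev}}
\def\full{\mathrm{full}}

\title{Which revisions keep forgetting in coNP?\\
Equivalence and redundancy in iterated belief revision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A revision can be forgotten without loss if the history without it is equivalent to the history with it. Checking this is known to be \conp-complete for lexicographic revision. This article shows that such a bound is exceptional. It considers consistent revisions from the flat state by all structural operators: those that believe the minimal models of the new formula and depend only on how it cuts the current classes. Equivalence is \conp-complete for three of these uncountably many operators and \Dp-hard for all others. Among those satisfying the first two Darwiche--Pearl postulates, redundancy is \Dp-hard for all but lexicographic revision. For each nonempty set of eight standard operators, both problems are proved complete for \conp, \The\ or \Del. Lexicographic redundancy is \conp-complete when each revision is a single Horn clause of at most three literals, and polynomial when each mentions at most two variables. Horn sequences and Krom sequences of any fixed length are polynomial.
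\end{abstract}

\section{Introduction}

Logs are trimmed. Messages expire. A report is withdrawn after others have been filed on top of it. What remains may tell the same story, or it may not.

In iterated belief revision, what is trimmed is a sequence of formulae. The story is the order of plausibility they produce, the doxastic state. Two sequences are equivalent if they produce the same order. A revision is redundant if deleting it leaves an equivalent sequence.

Liberatore~\cite{L24} studied these problems for eight operators: lexicographic~\cite{N94}, natural~\cite{B96}, restrained~\cite{BM06}, very radical, severe, moderate severe, plain severe~\cite{R09} and full meet revision. He proved them \conp-complete for lexicographic revision, also on Horn formulae, and placed heterogeneous sequences between \conp\ and \Del. He left open that gap, short Horn sequences and Krom formulae. His later article~\cite{L25} proves \Dp-hardness for a mix of natural and severe revisions and \np-hardness for a mix of lexicographic and deep severe revisions. It also gives a polynomial algorithm for two lexicographic Horn revisions, and attributes the differences between operators to the cost of comparing two models.

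Entailment is better understood~\cite{L97,L23}. It is \Del-complete for lexicographic, natural, restrained, severe and moderate severe revision, and \The-complete for each of the other three. Its complexity does not determine that of redundancy, as lexicographic revision shows.

Eight operators are a small sample. The Darwiche--Pearl postulates~\cite{DP97} alone admit uncountably many. Which of them keep forgetting in \conp? The answer given here covers every structural operator, one that believes the minimal models of the new formula and looks only at how that formula cuts the current classes. Sequences start from the flat state, and their formulae are individually consistent. Section~\ref{definitions} gives the definitions. The results are:

\begin{itemize}
\item algorithms for equivalence that provide the upper bounds, in Section~\ref{algorithm};
\item a dichotomy, in Section~\ref{condition}: equivalence is \conp-complete for three structural operators and \Dp-hard for every other; redundancy is \Dp-hard for every structural operator other than lexicographic revision that satisfies the first two Darwiche--Pearl postulates;
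\item the exact complexity of both problems for all 255 nonempty sets of the eight operators, which closes the gap of~\cite{L24}, in Section~\ref{mixed};
\item a sharp threshold on the number of variables per lexicographic revision, \Del-completeness of heterogeneous Horn and Krom sequences, and polynomiality of Horn and Krom sequences of every fixed length, in Section~\ref{horn}.
\end{itemize}

Section~\ref{conclusions} lists what remains open.

\section{Definitions}
\label{definitions}

Formulae are propositional, over a finite alphabet, and are identified with their sets of models. The set of all models is $W$. A doxastic state, or \emph{order}, is a partition $C=[C_0,\ldots,C_m]$ of $W$ into nonempty classes. It compares $I\leq J$ if the class of $I$ does not follow that of $J$. The \emph{flat} order is $[W]$. The \emph{spheres} of $C$ are the sets $C_0\cup\cdots\cup C_j$; they determine $C$.

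Revising formulae are consistent. The upper bounds assume this, and all reductions respect it. If $C_i$ is the first class that meets $P$, then $\min(C,P)=C_i\cap P$. The \emph{cells} of $C$ and $P$ are the nonempty sets among $C_j\cap P$ and $C_j\setminus P$. Their \emph{pattern} is the list that tells, for each class in turn, whether it is inside $P$, outside $P$ or split by $P$.

\begin{definition}
A \emph{structural operator} maps every order $C$ and consistent formula $P$, over every finite alphabet, to an order $C\op(P)$ such that:
\begin{enumerate}
\item the first class of $C\op(P)$ is $\min(C,P)$;
\item no cell is split, and the resulting order of the cells depends only on the pattern.
\end{enumerate}
\end{definition}

The first condition is the usual semantics of revision. The second says that neither the names nor the number of the models in a cell matter. The following are the first two Darwiche--Pearl postulates~\cite{DP97}. They are assumed only where stated.

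\begin{description}
\item[C1] $C$ and $C\op(P)$ coincide on the models of $P$.
\item[C2] $C$ and $C\op(P)$ coincide on the models of $\neg P$.
\end{description}

The eight operators of~\cite{L24} are structural. Let $C_i$ be the first class meeting $P$, let $M=C_i\cap P$, $H=C_0\cup\cdots\cup C_i$ and $C_{m+1}=\emptyset$. Empty classes are dropped from the results.
\begin{align*}
C\lex(P)&=[C_0\cap P,\ldots,C_m\cap P,\ C_0\setminus P,\ldots,C_m\setminus P]\\
C\rad(P)&=[C_0\cap P,\ldots,C_m\cap P,\ W\setminus P]\\
C\nat(P)&=[M,\ C_0\setminus M,\ldots,C_m\setminus M]\\
C\res(P)&=[M,\ C_0,\ldots,C_{i-1},\ C_i\setminus P,\\
&\qquad C_{i+1}\cap P,\ C_{i+1}\setminus P,\ldots,C_m\cap P,\ C_m\setminus P]\\
C\sev(P)&=[M,\ H\setminus M,\ C_{i+1},\ldots,C_m]\\
C\msev(P)&=[C_0\cap P,\ldots,C_m\cap P,\ H\setminus P,\ C_{i+1}\setminus P,\ldots,C_m\setminus P]\\
C\psev(P)&=[M,\ (H\cup C_{i+1})\setminus M,\ C_{i+2},\ldots,C_m]\\
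C\full(P)&=[M,\ W\setminus M]
\end{align*}
A ninth, \emph{reversing} revision, emerges from the dichotomy.
\[
C\rev(P)=[C_0\cap P,\ldots,C_m\cap P,\ C_m\setminus P,\ldots,C_0\setminus P]
\]
There are many more. Choosing between $\lex$ and $\nat$ separately on each pattern already gives uncountably many structural operators satisfying C1 and C2.

\begin{definition}
Two sequences of revisions are \emph{equivalent} if they produce the same order from the flat one. A revision is \emph{redundant} in a sequence if deleting it gives an equivalent sequence. The equivalence and redundancy problems for a finite set $O$ of operators concern sequences in which every revision uses an operator of $O$.
\end{definition}

Redundancy is a special case of equivalence. Upper bounds are therefore proved for equivalence, and lower bounds for redundancy when possible.

Every pattern occurs over a large enough alphabet. A structural operator therefore acts on every finite nonempty set, with nonempty subsets in place of formulae.

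\begin{lemma}
\label{basic}
The following hold for every sequence of revisions by structural operators on a finite set $U$.
\begin{enumerate}
\item If the revising sets have a common element, the first class of the result is their intersection.
\item Let $f:U'\to U$ be onto. If the sequence produces $[C_0,\ldots,C_m]$, replacing each set $P$ with $f^{-1}(P)$ produces $[f^{-1}(C_0),\ldots,f^{-1}(C_m)]$ on $U'$. In particular, this replacement preserves both equivalence and non-equivalence.
\end{enumerate}
\end{lemma}

\begin{proof}
Both are by induction on the length. For the first, a revision that meets the first class replaces it with their intersection. For the second, taking preimages under an onto map preserves the pattern and maps cells to the corresponding cells.
\end{proof}

The class \Del\ is polynomial time with an \np\ oracle. Its subclass \The\ allows one round of parallel queries, or equivalently logarithmically many adaptive ones~\cite{BH91}. Hardness is under polynomial many-one reductions. Three known complete problems are used.

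\begin{itemize}
\item For \Dp: given $F$ and $G$, is $F$ satisfiable and $G$ unsatisfiable~\cite{PY84}?
\item For \The: given $F_1,\ldots,F_k$ such that $F_{j+1}$ is satisfiable whenever $F_j$ is, is the number of satisfiable formulae odd~\cite{W87,BH91}?
\item For \Del: given a satisfiable CNF formula $F$ over $x_1,\ldots,x_n$, is $x_n$ true in its lexicographically greatest model $I^*$~\cite{K88}?
\end{itemize}

\section{Algorithms for equivalence}
\label{algorithm}

An order may have exponentially many classes, but the position of one model takes only a bit per revision. The next lemma is known in substance~\cite{L23,L24,L25}. A direct proof covers all nine operators.

\begin{lemma}
\label{upper}
Equivalence is in \Del\ for the nine operators above. It is in \conp\ for $\{\lex,\rad,\rev\}$.
\end{lemma}

\begin{proof}
After $t$ revisions, each model has an integer rank $0\leq r<N=2^t$, and models compare as their ranks do. Initially all ranks are $0$. Let $P$ be the next formula and $h$ the least rank of its models. Let $h'$ be the least rank above $h$ taken by some model, or $h$ if there is none. The definitions give the new ranks:
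\[
\begin{array}{l|ccc}
 & \text{in $P$, } r=h & \text{in $P$, } r>h & \text{not in $P$}\\\hline
\lex & r & r & N+r\\
\rad & r & r & N\\
\rev & r & r & 2N-1-r\\
\nat & 0 & N+r & N+r\\
\res & 0 & 2r & 2r+1\\
\sev & 0 & N+r & N+\max(r,h)\\
\msev & r & r & N+\max(r,h)\\
\psev & 0 & N+r & N+\max(r,h')\\
\full & 0 & N & N
\end{array}
\]
Given the numbers $h$ and $h'$ of the previous steps, the rank of a model is computable in polynomial time. The next $h$ and $h'$ are then found by binary search with an \np\ oracle. A final query asks for two models that the two sequences compare differently. The first three rows do not depend on $h$ and $h'$, and need the final query only.
\end{proof}

Three operators allow all queries to be asked in advance, even when mixed.

\begin{lemma}
\label{theta-upper}
Equivalence is in \The\ for $\{\rad,\psev,\full\}$.
\end{lemma}

\begin{proof}
The spheres after $\rad(P)$ are $W$ and the nonempty intersections of the old spheres with $P$. The spheres after $\full(P)$ are $W$ and $H\cap P$, where $H$ is the smallest old sphere meeting $P$. After $\psev(P)$ they are these two and the old spheres strictly containing $H$.

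Let $P_1,P_2,\ldots$ be the formulae of a sequence. For $1\leq a\leq b\leq t+1$, let $X(a,b,t)$ be the conjunction of all $P_j$ with $b\leq j\leq t$ and of the very radical $P_j$ with $a\leq j<b$. In particular, $W=X(t+1,t+1,t)$. The claim is that after $t$ revisions the smallest sphere has the form $X(a,b,t)$, and every other sphere has the form $X(a,t+1,t)$.

This holds for $t=0$. The new smallest sphere is always the intersection of an old sphere with $P_{t+1}$, and $X(a,b,t)\wedge P_{t+1}=X(a,b,t+1)$. Every other new sphere is $W$ or comes from an old sphere $X(a,t+1,t)$ that was not the smallest. It is conjoined with $P_{t+1}$ if the revision is very radical and is unchanged otherwise. Either way it becomes $X(a,t+2,t+1)$. This proves the claim.

The two input sequences have polynomially many formulae $X(a,b,t)$. One round of queries tells which are consistent and which pairs are equivalent. The answers suffice to update the lists of spheres as above, drop empty and repeated ones, and compare the final lists.
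\end{proof}

\section{A necessary and sufficient condition to membership in coNP}
\label{condition}

A certificate of non-equivalence for lexicographic revision is a pair of models. No third model can invalidate it. For other operators, an additional model may make two sequences agree. Its existence can then encode satisfiability.

A single structural operator is fixed in this section, and sequences are lists of sets. Let $S$ be a sequence of subsets of a finite set $U$. A nonempty $V\subseteq U$ \emph{hits} $S$ if it meets every set of $S$. The result of $S$ \emph{on $V$} is then obtained by intersecting all its sets with $V$ and starting from the flat order of $V$.

\begin{definition}
An \emph{equivalence witness} comprises finite sets $V\subseteq U$ and two sequences $S$ and $R$, both hit by $V$, that are equivalent on $U$ but not on $V$. It is a \emph{redundancy witness} if $R$ is $S$ with one revision deleted.
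\end{definition}

For example, natural revision has a redundancy witness with $U=\{a,b,z\}$, $V=\{a,b\}$ and $S=[\{a,z\},\{b,z\},\{a,b\},\{a\}]$. On $U$, the first three revisions produce $a<z<b$, which the fourth leaves unchanged. On $V$, they produce $b<a$, which the fourth reverses.

\begin{lemma}
\label{witness}
If a structural operator has an equivalence witness, its equivalence problem is \Dp-hard. If it has a redundancy witness, so is its redundancy problem. Both hold for sequences of a fixed length that depends on the operator.
\end{lemma}

\begin{proof}
The witness is a constant of the reduction. Let $F$ and $G$ be formulae on disjoint alphabets. Add a fresh variable $y$ and a constant number of fresh code variables. Let $c(I)\in U$ depend only on the code variables and take every value of $U$. Fix $v_0\in V$ and define
\[
f(I)=\begin{cases}c(I)&\text{if $c(I)\in V$ or $I\models F$,}\\ v_0&\text{otherwise.}\end{cases}
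\]
The image of $f$ is $U$ if $F$ is satisfiable and $V$ otherwise. Replace every set $P$ of $S$ and $R$ with a formula for $f^{-1}(P)$. It has size linear in that of $F$, and is consistent because $P$ meets $V$. By Lemma~\ref{basic}, the new sequences are equivalent exactly when $F$ is satisfiable.

Mark one revision of $S$. For a redundancy witness it is the deleted one. Otherwise it is arbitrary, after swapping $S$ and $R$ if $S$ is empty. Replace the marked formula $A$ with $(A\wedge\neg G)\vee(G\wedge y)$. Replace every other formula $A$ of both sequences with $A\vee G$.

If $G$ is unsatisfiable, no formula changes its models. If $G$ is satisfiable, the models of $G\wedge y$ satisfy all formulae. By Lemma~\ref{basic}, the first class of each result is the conjunction of its sequence. The models of $G\wedge\neg y$ are in the first class for $R$ and not for $S$. The sequences are therefore equivalent exactly when $F$ is satisfiable and $G$ is not.
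\end{proof}

What is left is to find the operators without witnesses. The proof derives a form of independence of irrelevant alternatives from their absence. Principles of this kind have been taken as axioms to characterize revision operators~\cite{G98,CB23}, and the third step below is in that spirit.

\begin{lemma}
\label{three}
A structural operator with no equivalence witness is $\lex$, $\rad$ or $\rev$.
\end{lemma}

\begin{proof}
On a set of two elements, the first class determines the order. Revising by one element makes it strictly less than the other. Revising by both changes nothing.

\medskip\noindent
\emph{Step 1. Every order $C$ is produced by a sequence $B(C)$ that lists, in some arrangement, the complements of its classes other than the first.}

Let $U=\{1,\ldots,q\}$ and $S=[U\setminus\{2\},\ldots,U\setminus\{q\}]$. The first class of the result is $\{1\}$ by Lemma~\ref{basic}. Suppose that two distinct elements $a$ and $b$ end up in the same class. Let $R$ be $S$ with $a$ and $b$ exchanged. By Lemma~\ref{basic}, applied to this exchange, $R$ has the same result as $S$ on $U$. The set $\{a,b\}$ hits both sequences. On it, the element excluded last is strictly greater than the other, and this element differs in $S$ and $R$. This is an equivalence witness, contrary to the assumption.

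The result is therefore a linear order. By renaming, every linear order on $q$ elements is produced by the complements of its non-minimal elements in some arrangement. The claim follows from Lemma~\ref{basic}, applied to the map from the elements to their classes in $C$.

\medskip\noindent
\emph{Step 2. If $V\subseteq U$ hits $S$, the result of $S$ on $V$ is the restriction of its result on $U$.}

Let $D$ and $D'$ be the results on $U$ and $V$, and let $a,b\in V$. Let $T$ be $S$ followed by $\{a,b\}$, and $E$ its result on $U$. The first class of $E$ is $K=\min(D,\{a,b\})$, a subset of $V$.

The sequences $T$ and $B(E)$ are equivalent on $U$. The intersection of the sets of $B(E)$ is $K$, so $V$ hits both. Since there is no witness, they are equivalent on $V$. There, the first class for $B(E)$ is $K$ by Lemma~\ref{basic}, and the first class for $T$ is $\min(D',\{a,b\})$. These sets coincide, so $D$ and $D'$ compare $a$ and $b$ in the same way.

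\medskip\noindent
\emph{Step 3. The operator is one of the three.}

Let $C$ be an order on $U$ and $P$ a nonempty subset of $U$. Add two new elements $g$ and $h$. Let $C^+$ be $C$ followed by the classes $\{g\}$ and $\{h\}$, and let $P^+=P\cup\{h\}$.

Suppose that $V$ meets $P^+$, and that it meets either the first class or two different classes of $C^+$. It then hits $B(C^+)$ followed by $P^+$. Step~2, applied with and without the last revision, shows that revising $C^+$ by $P^+$ commutes with restricting to $V$. The choice $V=U$ shows that $C\op(P)$ is the restriction of $C^+\op(P^+)$. Other choices determine how it compares $a,b\in U$.

\begin{itemize}
\item If $a\in P$ and $b\notin P$, take $V=\{a,b,g\}$. Its only element in $P^+$ is $a$. The result is $a<b$.
\item If $a,b\in P$ and $a<b$ in $C$, take $V=\{a,b\}$. The result is $a<b$.
\item If $a,b\notin P$ and $a<b$ in $C$, take $V=\{a,b,h\}$. They compare as in $[\{a\},\{b\},\{h\}]\op(\{h\})$.
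\end{itemize}

Up to symmetry, all other pairs are in the same cell and remain tied. The pattern in the third case does not depend on $C$, $P$, $a$ or $b$. On it, the operator keeps $a<b$, ties them or reverses them. It is respectively $\lex$, $\rad$ or $\rev$.
\end{proof}

Under C1 and C2, a single deletion is enough to expose the difference.

\begin{lemma}
\label{one}
A structural operator that satisfies C1 and C2 and has no redundancy witness is $\lex$.
\end{lemma}

\begin{proof}
By C2, revising by a subset $P$ of the first class turns that class into $P$ followed by the rest of it, and changes nothing else. This has two consequences. Revising by the first class itself changes nothing. Also, the spheres of an order $C$, listed from the largest to the smallest, form a sequence $N(C)$ that produces $C$. On a subset meeting the first class, $N(C)$ produces the restriction of $C$.

Strict comparisons pass to subsets: if $V\subseteq U$ hits $S$, if $a,b\in V$, and if $S$ produces $a<b$ on $U$, then it produces $a<b$ on $V$. To see this, append $\{a,b\}$ and then $\{a\}$ to $S$. On $U$, the last revision is by the first class and is redundant. Since there is no witness, it is redundant on $V$. The first class on $V$ after $\{a,b\}$ is therefore $\{a\}$, which means that $a<b$ held before.

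Let $C$ be an order on $U$, and let $a\in P\subseteq U$ and $b\in U\setminus P$. Build $C^+$ by adding a new element $h$ to the first class and a new last class $\{g\}$. Let $S$ be $N(C^+)$ followed by $P\cup\{g\}$, and let $D$ be its result on $U\cup\{g,h\}$.

The set $\{h,g,b\}$ hits $S$. On it the last revision is by $\{g\}$, and produces $g<b$. Since strict comparisons pass to subsets, $D$ does not have $b<g$. It has $a<g$ by C1. Hence $a<g\leq b$ in $D$.

The set $U$ also hits $S$, and the result on it is $C\op(P)$. Therefore, $a<b$ in $C\op(P)$. All elements of $P$ precede all others. Together with C1 and C2, this defines $\lex$.
\end{proof}

The lemmas combine into the dichotomy.

\begin{theorem}
\label{dichotomy}
Let $O$ be a finite nonempty set of structural operators.
\begin{enumerate}
\item If $O\subseteq\{\lex,\rad,\rev\}$, equivalence and redundancy are \conp-complete.
\item Otherwise, equivalence is \Dp-hard.
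\item If $O$ contains an operator other than $\lex$ that satisfies C1 and C2, redundancy is \Dp-hard.
\end{enumerate}
Each lower bound holds for sequences that use one operator and have a fixed length depending on it.
\end{theorem}

\begin{proof}
Membership is Lemma~\ref{upper}. For every operator, a single revision by $F\vee y$, with $y$ fresh, is redundant exactly when $F$ is valid. This proves \conp-hardness. The second and third claims follow from Lemma~\ref{witness}, with Lemma~\ref{three} and Lemma~\ref{one} respectively.
\end{proof}

Every \Dp-hard problem is \np-hard, which gives the condition in the title of the section.

\begin{corollary}
Assume $\np\neq\conp$. Equivalence for a structural operator is in \conp\ if and only if the operator is $\lex$, $\rad$ or $\rev$. Redundancy for a structural operator satisfying C1 and C2 is in \conp\ if and only if the operator is $\lex$.
\end{corollary}

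\section{Complexity of homogeneous and heterogeneous sequences}
\label{mixed}

The eight standard operators allow for exact results. Most reductions test the last revision, using an observation that follows directly from the definitions.

\begin{lemma}
\label{last}
The equality $C\op(P)=C$ holds if and only if $C_0\subseteq P$ in each of these cases: $\op$ is $\nat$, $\sev$ or $\psev$; $\op$ is $\full$ and $C$ has at most two classes; $\op$ is $\res$ and $P$ splits no class.
\end{lemma}

\begin{proof}
The first class of the result is contained in $P$, so the inclusion is necessary. If it holds, then $i=0$ and $M=H=C_0$, and each definition returns $C$.
\end{proof}

For $\nat$, $\sev$, $\psev$ and $\full$ taken alone, this lemma turns entailment into redundancy. Their lower bounds are thus closely related to Liberatore's bounds for entailment~\cite{L23}. The use of the greatest model $I^*$ also comes from that work. Direct reductions are given here, and one is reused in the next section.

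\begin{lemma}
\label{theta-hard}
Redundancy is \The-hard for $\{\full\}$ and for $\{\psev\}$.
\end{lemma}

\begin{proof}
These operators coincide on orders of at most two classes, and produce such orders from them. They turn the first class $K$ into $K\wedge P$ if this is consistent, and into $P$ otherwise.

Let $F_1,\ldots,F_k$ be an instance of the \The-complete problem. Take consistent, pairwise inconsistent formulae $D_0,\ldots,D_k,T_1,\ldots,T_k$ over fresh variables. Let $E_j=T_j\wedge F_j$, and let $E_0$ and $E_{k+1}$ be false. Revise by $P_0,\ldots,P_k$ and then by $\neg D_k$, where
\[
P_j=D_j\vee E_j\vee E_{j+1}.
\]
For $j\geq 1$, the formula $P_{j-1}\wedge P_j$ is equivalent to $E_j$, and $E_{j-1}\wedge P_j$ is inconsistent. By induction, the first class after $P_j$ is $E_j$ if $F_j$ is satisfiable and the previous first class was $P_{j-1}$. Otherwise it is $P_j$.

The first class is thus $P_j$ as long as the formulae $F_j$ are unsatisfiable. From the first satisfiable one, it alternates between the two forms, starting with $E_j$. It ends as $E_k$ exactly when the number of satisfiable formulae is odd. Since $E_k$ entails $\neg D_k$ and $P_k$ does not, Lemma~\ref{last} makes the last revision redundant exactly in this case.
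\end{proof}

In the next lemmas, $F$ and $I^*$ are as in the \Del-complete problem.

\begin{lemma}
\label{sorted}
Redundancy is \Del-hard for $\{\res\}$, $\{\lex,\full\}$ and $\{\lex,\psev\}$.
\end{lemma}

\begin{proof}
Both $\res(x_1),\ldots,\res(x_n)$ and $\lex(x_n),\ldots,\lex(x_1)$ sort the models in decreasing lexicographic order, one per class. Continue with $\op(F)$ and $\op(x_n)$, where $\op$ is $\res$ in the first case and $\full$ or $\psev$ in the second. The first class after $\op(F)$ is $\{I^*\}$. By Lemma~\ref{last}, the last revision is redundant exactly when $I^*\models x_n$.
\end{proof}

\begin{lemma}
\label{natural}
Redundancy is \Del-hard for $\{\nat\}$.
\end{lemma}

\begin{proof}
Let $d$ be fresh and $G=(d\vee F)\wedge\bigwedge_i(\neg d\vee x_i)$. This formula has one model $e$ where $d$ is true, and $e$ satisfies every $x_i$. Let $K_i$ comprise the models of $G\wedge\neg d$ that agree with $I^*$ on $x_1,\ldots,x_i$.

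Start with $\nat(G)$, which makes $G$ the first class. For $i=1,\ldots,n$, round $i$ is $\nat(d),\nat(\neg d),\nat(x_i)$. The invariant after round $i$ is that $G$ is a sphere and the minimal models of $\neg d$ are $K_i$. It holds for $i=0$.

The first two revisions of round $i$ move $e$ and then $K_{i-1}$ to the front. The order now begins with $K_{i-1},\{e\}$. If $K_{i-1}$ meets $x_i$, the third moves $K_{i-1}\cap x_i=K_i$ to the front. Otherwise it moves $e$, and $K_i=K_{i-1}$. Only models of $G$ move, so the invariant is preserved.

End with $\nat(\neg d),\nat(x_n)$. The first class before the last revision is $K_n$. By Lemma~\ref{last}, that revision is redundant exactly when $I^*\models x_n$.
\end{proof}

\begin{lemma}
\label{severe}
Redundancy is \Del-hard for $\{\sev\}$.
\end{lemma}

\begin{proof}
Severe revision deletes the spheres smaller than $H$ and adds $H\cap P$. Take consistent, pairwise inconsistent formulae $T,E_0,\ldots,E_n$ over fresh variables. Let $R=T\wedge F$ and $D_i=E_i\vee\cdots\vee E_n$. Let $K_i$ comprise the models of $R$ that agree with $I^*$ on $x_1,\ldots,x_i$.

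Start with $\sev(R)$. For $i=1,\ldots,n$, round $i$ is
\[
\sev(E_{i-1}),\quad \sev((R\wedge x_i)\vee D_i),\quad \sev(R).
\]
The invariant after round $i$ is that the smallest sphere is $K_i$ and the next, $Z$, satisfies $Z\cap R=K_i$ and $D_i\subseteq Z$. It holds for $i=0$ with $Z=W$.

The first revision of round $i$ makes $E_{i-1}$ and $Z$ the two smallest spheres. The second makes them $Z'=(K_{i-1}\cap x_i)\cup D_i$ and $Z$. If $K_{i-1}$ meets $x_i$, the third makes them $K_i$ and $Z'$. Otherwise it makes them $K_{i-1}=K_i$ and $Z$. The invariant holds in both cases. By Lemma~\ref{last}, a final $\sev(x_n)$ is redundant exactly when $I^*\models x_n$.
\end{proof}

Moderate severe revision needs another idea. Its hardness for entailment comes from simulating lexicographic revision~\cite{L23}, whose redundancy is in \conp. The reduction instead records $I^*$ in the extent of a merged class.

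\begin{lemma}
\label{moderate}
Redundancy is \Del-hard for $\{\msev\}$.
\end{lemma}

\begin{proof}
Let $z$ be fresh and $P=F\wedge\neg z$. Revise by
\[
x_n,\quad x_n\wedge\neg P,\quad x_{n-1},\ \ldots,\ x_1,\quad P,\quad\neg P.
\]
The first revision is proved redundant exactly when $I^*$ falsifies $x_n$. This suffices because \Del\ is closed under complement.

The model setting all variables to true satisfies every formula before $P$. These revisions therefore meet the first class and act lexicographically. They sort the models by decreasing key
\[
(x_1,\ldots,x_{n-1},\ x_n\wedge\neg P,\ x_n).
\]
Deleting the first revision removes the last component. With or without it, the models of $\neg P$ are sorted by decreasing $x=(x_1,\ldots,x_n)$.

Let $H$ be the smallest sphere meeting $P$ at this point. The set $H\setminus P$ contains the all-true model. The last two revisions produce the order that has $H\setminus P$ first, then the remaining models of $\neg P$ by decreasing $x$, and then $P$ as one class. The two results coincide exactly when their sets $H\setminus P$ do.

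Write $I^*=(v,b)$, where $b$ is the value of $x_n$. The greatest key in $P$ is $(v,0,b)$. Keys of models outside $P$ end in $(1,1)$ or $(0,0)$. With the first revision, $H\setminus P$ therefore comprises the models of $\neg P$ with $x\geq(v,b)$. Without it, it comprises those with $x\geq(v,0)$. These sets are equal if $b=0$. If $b=1$, they differ on the model with $x=(v,0)$ and $z$ true.
\end{proof}

The bounds now match for every set of operators.

\begin{theorem}
\label{trichotomy}
Let $O$ be a nonempty subset of $\{\lex,\rad,\nat,\res,\sev,\msev,\psev,\full\}$. Redundancy and equivalence for $O$ are:
\begin{enumerate}
\item \conp-complete if $O\subseteq\{\lex,\rad\}$;
\item \The-complete if $O\subseteq\{\rad,\psev,\full\}$ and $O\neq\{\rad\}$;
\item \Del-complete in the other 246 cases.
\end{enumerate}
\end{theorem}

\begin{proof}
The first case is in Theorem~\ref{dichotomy}. The second is Lemmas~\ref{theta-upper} and~\ref{theta-hard}. In the third, $O$ either contains one of $\nat$, $\res$, $\sev$ and $\msev$, or contains $\lex$ and one of $\psev$ and $\full$. Hardness follows from Lemmas~\ref{sorted}--\ref{moderate}, and membership from Lemma~\ref{upper}.
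\end{proof}

The middle case depends on the flat start. If the input includes an initial order, given as a sequence of lexicographic revisions as in~\cite{L24}, the reduction of Lemma~\ref{sorted} makes it \Del-complete. The other two cases do not change.

\section{Horn and Krom sequences}
\label{horn}

A Horn formula is a conjunction of clauses with at most one positive literal each. A Krom formula is a conjunction of clauses with at most two literals each. A conjunction of literals is both.

\subsection{Small revisions}

The Horn hardness proof in~\cite{L24} packs an entire satisfiability instance into one revision. Three variables per revision are enough, and two are not unless $\mathrm{P}=\np$. Both proofs use the fact that a lexicographic sequence compares two models by the last formula on which they disagree.

\begin{theorem}
Equivalence of lexicographic sequences is polynomial if every formula mentions at most two variables.
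\end{theorem}

\begin{proof}
Up to swapping them, $S$ and $R$ are not equivalent exactly when $S$ produces $I<J$ and $R$ produces $J\leq I$ for some models $I$ and $J$. Enumerate the last position of $S$ where $I$ and $J$ disagree, and the last such position of $R$ or its absence. Also enumerate the values of $I$ and $J$ on the at most four variables at these positions. Keep the choices where the formula of $S$ is true only in $I$ and that of $R$, if any, only in $J$.

Let $\Phi$ comprise the formulae after these positions, including all of $R$ if no position was chosen there. It remains to check whether the enumerated values extend to a \emph{solution}, two models that agree on every formula of $\Phi$.

Let $X$ initially comprise the enumerated variables on which $I$ and $J$ differ. Call a value $c$ \emph{safe} for a variable $y\notin X$ if it equals the enumerated value of $y$, when there is one, and $\varphi(0,c)=\varphi(1,c)$ for every $\varphi(x,y)\in\Phi$ with $x\in X$. While some $y\notin X$ has no safe value, add it to $X$. By induction, the two models of every solution differ on all of $X$: a value they shared on the added variable would be safe.

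At the end, look for two complementary assignments to $X$ that respect the enumerated values and agree on the formulae of $\Phi$ whose variables are all in $X$. Every solution provides them. Conversely, they extend to a solution by giving each other variable the same safe value in both models. The conditions on the first assignment involve at most two variables each, so this is an instance of 2-satisfiability. There are polynomially many such instances.
\end{proof}

\begin{theorem}
Redundancy of lexicographic revisions is \conp-complete when every formula is a single Horn clause of at most three literals. The same holds when every formula is a conjunction of at most three literals, and hence for Krom formulae.
\end{theorem}

\begin{proof}
Membership is Lemma~\ref{upper}. The first revision is irredundant exactly when two models disagree on it and agree on all others~\cite{L24}. This condition is unaffected by negating the formulae, so the second claim follows from the reduction for the first.

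Let $F$ be a formula over $x_1,\ldots,x_n$ with three literals per clause. The new variables are $u$, then $p_i,q_i,z_i$ for each $i$, and $w_\gamma$ for each clause $\gamma$. Let $\bar l$ be $q_i$ if $l=x_i$, and $p_i$ if $l=\neg x_i$. The first revision is $u$. The others, in any order, are:
\begin{enumerate}
\item $u\to v$ for every variable $v$ among the $p_i$, $q_i$ and $w_\gamma$;
\item $p_i\to z_i$, \ $z_i$ \ and \ $z_i\to q_i$ for every $i$;
\item $\bar l_1\wedge\bar l_2\to w_\gamma$ and $w_\gamma\wedge\bar l_3\to u$ for every clause $\gamma=l_1\vee l_2\vee l_3$.
\end{enumerate}

Suppose that $I$ and $J$ agree on these, with $u$ true in $I$ and false in $J$. The first group holds in $J$, hence in $I$. All $p_i$, $q_i$ and $w_\gamma$ are then true in $I$. The third group and the clauses $z_i\to q_i$ hold in $I$, hence in $J$.

If $p_i$ is false in $J$, then $p_i\to z_i$ holds in $J$, hence in $I$. So $z_i$ is true in $I$, hence in $J$, and $q_i$ is true in $J$. Give each $x_i$ the value of $p_i$ in $J$. Whenever a literal $l$ is false in this assignment, $\bar l$ is true in $J$. A false clause of $F$ would make $u$ true in $J$ by the third group. The assignment therefore satisfies $F$.

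Conversely, take a model of $F$. Let $J$ set $u$ to false, $p_i=x_i$, $q_i=z_i=\neg x_i$ and $w_\gamma=\bar l_1\wedge\bar l_2$. Let $I$ agree with $J$ on the variables $z_i$ and set all others to true. In both models, the formulae $z_i$ and $p_i\to z_i$ have the value $\neg x_i$, and all other listed formulae are true.

The first revision is thus redundant exactly when $F$ is unsatisfiable.
\end{proof}

\subsection{Heterogeneous sequences}

Merging classes builds disjunctions that the formulae cannot express. The \Del\ upper bound is then tight even in the Horn and Krom restrictions.

\begin{theorem}
Redundancy and equivalence for $\{\nat,\sev\}$ are \Del-complete when all formulae are conjunctions of literals.
\end{theorem}

\begin{proof}
Membership is Lemma~\ref{upper}. In the proof of Lemma~\ref{natural}, all revisions after $\nat(G)$ are by literals. That proof applies from every order whose first class is $G$, with any additional variables fixed to false. It is enough to produce such an order. Write $G$ in CNF by distributing $d$ over $F$, removing tautologies and repeated literals.

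For each clause $\gamma=l_1\vee\cdots\vee l_k$ of $G$, take fresh variables $s_\gamma$ and $b_\gamma$. Let $T_0=s_\gamma$ and, for $1\leq j\leq k$,
\[
T_j=\neg s_\gamma\wedge\neg l_1\wedge\cdots\wedge\neg l_{j-1}\wedge l_j.
\]
These conjunctions partition $s_\gamma\vee\gamma$. The clause is processed by
\[
\nat(T_0),\ \ldots,\ \nat(T_k),\quad\sev(T_0\wedge b_\gamma),\quad\nat(\neg b_\gamma).
\]
The invariant is that the first class $K$ is the conjunction of $(s_\delta\vee\delta)\wedge\neg b_\delta$ over the clauses $\delta$ already processed. This formula is consistent with each $T_j$, since all earlier $s_\delta$ can be true.

After the first $k+1$ revisions, the order begins with $K\wedge T_k,\ldots,K\wedge T_0$. The severe revision makes $K\wedge T_0\wedge b_\gamma$ the first class and the rest of $K\wedge(s_\gamma\vee\gamma)$ the second. The last revision makes $K\wedge(s_\gamma\vee\gamma)\wedge\neg b_\gamma$ the first class, which restores the invariant.

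After all clauses, $\nat(\bigwedge_\gamma\neg s_\gamma)$ gives the required first class, because $G$ is consistent.
\end{proof}

\subsection{Short sequences}

Theorem~\ref{dichotomy} shows that bounding the length does not make arbitrary formulae tractable. It does for Horn and Krom formulae. The following extends the result for two lexicographic Horn revisions~\cite{L25} to every fixed length and all structural operators.

\begin{theorem}
Fix a finite set of structural operators and a number $k$. Equivalence is polynomial for sequences of at most $k$ revisions whose formulae are all Horn or all Krom. For the nine operators of Section~\ref{definitions}, it takes time $N^{O(k)}$ on inputs of size $N$.
\end{theorem}

\begin{proof}
Let $f$ map each model to the vector of the truth values of the at most $2k$ formulae. A vector is in the image of $f$ exactly when one clause can be chosen from each formula it makes false, so that the negations of these clauses are consistent with the formulae it makes true. A negated clause is a conjunction of literals. Each of the at most $N^{2k}$ choices is therefore a Horn or Krom satisfiability test.

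This computes the image $U$ of $f$, which has at most $4^k$ elements. Every formula is the preimage of a subset of $U$. By Lemma~\ref{basic}, it suffices to run the two sequences on $U$. Only finitely many patterns occur, so each operator is a finite table. The nine named operators are computed directly, in time polynomial in $|U|$.
\end{proof}

The exponent cannot be substantially reduced.

\begin{theorem}
Under the exponential time hypothesis, redundancy in sequences of $k$ lexicographic revisions cannot be decided in time $g(k)N^{o(k)}$ for any computable $g$, even if all formulae are both Horn and Krom.
\end{theorem}

\begin{proof}
This bound is known for deciding whether a graph with vertices partitioned into $V_1,\ldots,V_k$ has an independent set meeting every part~\cite[Chapters 13--14]{C15}. Use a variable for each vertex and a fresh variable $y$. Define
\[
A=y\wedge\bigwedge_{uv\text{ edge}}(\neg u\vee\neg v),
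\qquad
A_j=A\wedge\bigwedge_{v\in V_j}\neg v.
\]
Revise by $A_1,\ldots,A_k,A$. Before the last revision, the last class is $\neg A_1\wedge\cdots\wedge\neg A_k$. It contains the nonempty set $\neg A$. If it also meets $A$, the last revision splits it. Otherwise $A$ is a sphere, and the last revision changes nothing. The class meets $A$ exactly when the required independent set exists.
\end{proof}

\section{Conclusions}
\label{conclusions}

Membership in \conp\ singles out very few ways of revising. Unless $\np=\conp$, only three structural operators have an equivalence problem in that class. Among the structural operators satisfying C1 and C2, only lexicographic revision has a redundancy problem in it. In all the other cases covered by these statements, the existence of additional models can cancel a difference between two histories.

For the eight operators of~\cite{L24}, the range between \conp\ and \Del\ resolves into three classes, and the highest is reached already by conjunctions of literals. Tractability is recovered for lexicographic revisions on two variables each, and for Horn or Krom sequences of fixed length.

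Two questions remain about arbitrary structural operators. The dichotomy for redundancy is proved under C1 and C2, while that for equivalence needs neither; whether they can be dropped is open. The general lower bound is \Dp, while every standard operator outside the \conp\ case is \The-hard. Whether the general bound rises to \The\ is also open. It cannot rise beyond that class, because of full meet revision.

\end{document}
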